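\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\LV}{\mathcal{L}_{\mathrm V}}
\newcommand{\LT}{\mathcal{L}_{\mathrm T}}
\newcommand{\GV}{G_{\mathrm V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf One Step is Enough: Optimal Convergence Rates for Data Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

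\begin{document}
\maketitle

\begin{abstract}
\noindent Data mixing chooses weights for $m$ training domains so that the resulting model has small validation loss. Suppose the domain losses are smooth and strongly convex, the outer objective is convex, and the inner Hessian is known up to error $\delta$. Das, Patel, Razaviyayn and Mirrokni proved an error bound of $\tO(N^{-1/2}+\delta)$ after $N$ parameter updates, using $T=\Theta(\log N)$ inner steps per weight update, and argued that this rate is optimal. With the same information, we obtain error $\tO(1/N)+O(\delta)$ using $T=1$. The dependence on $m$ is polylogarithmic, and the Hessians need not be Lipschitz. For large $m$ we prove a lower bound for all deterministic methods that matches up to logarithms. Randomization removes the error floor and gives $\tO(1/N+\sqrt{\delta/N})$. With stochastic gradients, we show that the optimal error for large $m$ is $\widetilde\Theta(N^{-1/2}+\delta)$, improving on $\tO(N^{-1/4}+\delta)$. The main tool is a bound for chasing nested convex sets in a Euclidean seminorm that changes in response to the chaser's own moves.
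\end{abstract}

\section{Introduction}
A model trained on several sources of data depends on the weight given to each source. Choosing these weights to minimize a validation loss is a \underline{bilevel optimization} problem, with the weights in the outer problem and the model parameters in the inner one. Online methods such as DoGE \cite{doge} alternate between the two. The number $T$ of parameter updates between consecutive weight updates is called the \emph{horizon}.

Das et al.\ \cite{das} studied how to spend a budget of $N$ parameter updates when the weights follow mirror descent and the inner Hessian is available up to error $\delta$. Their main result \cite[Theorem 6.4]{das} gives error $O(\sqrt{\log m\log N/N}+\delta)$ at $T=\Theta(\log N)$. With stochastic gradients they obtain $\tO(N^{-1/4}+\delta)$ \cite[Theorem 6.7]{das}. They argue that the first rate is tight by appealing to the lower bound for general Lipschitz convex functions.

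The outer objective of data mixing is not a general Lipschitz convex function, however. It depends on the weights only through a model that lives in Euclidean space. We show that this structure doubles the exponent of the rate.

\medskip\noindent Our \textbf{contributions} are the following.

\smallskip\noindent\underline{Rate $1/N$ with horizon one}: A deterministic method with one gradient step per weight update has error $\tO(1/N)+O(\delta)$ (Theorem~\ref{thm:main}).

\smallskip\noindent\underline{No error floor}: A randomized method has error $\tO(1/N+\sqrt{\delta/N})$, which tends to zero however poor the Hessian approximation is (Theorem~\ref{thm:rand}).

\smallskip\noindent\underline{Stochastic gradients}: Random horizons give error $\tO(N^{-1/2})+O(\delta)$ (Theorem~\ref{thm:stoc}).

\smallskip\noindent\underline{Lower bounds}: When there are many domains, the first result is optimal among deterministic methods and the third among all methods, up to logarithms (Theorem~\ref{thm:lower}).

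\section{Related Work}
\textbf{Bilevel Optimization.} The setting is that of \cite{das}. Most other analyses assume Lipschitz second derivatives. The outer objective is then smooth, and acceleration applies when it is convex \cite{ji}. Neither \cite{das} nor this paper makes that assumption, so the outer gradient may vary arbitrarily fast. Classical cutting-plane methods need no smoothness, but their query bounds grow at least linearly with $m$. As in \cite{das}, we seek bounds in which $m$ appears only through logarithms.

\medskip\noindent\textbf{Steiner Points and Mismatched Geometry.} Bullins et al.\ \cite{bullins} proved that Euclidean-Lipschitz convex functions can be minimized over the $\ell_1$ ball at rate $\tO(1/N)$. Mart\'inez-Rubio and Guzm\'an \cite{mrg} and Loginov et al.\ \cite{loginov} obtained this rate from the short paths of Steiner points of nested sets, established by Bubeck et al.\ \cite{bkl}. These are the closest works in technique. Our deep cuts and stopping certificate follow SP-Cut \cite{loginov}, and Gaussian averages of regularized maximizers appear in \cite{mrg}. Those results concern a fixed norm. Our new step is to control movement in a seminorm that depends on the model being trained, which in turn depends on the movement.

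\medskip\noindent\textbf{Randomized Estimators.} Theorem~\ref{thm:rand} combines our movement bound with random directional derivatives \cite{ns} and an outer loop inspired by gradient sliding \cite{lan} and ball oracles \cite{ball}. Theorem~\ref{thm:stoc} is an application of multilevel debiasing \cite{bg}, which was developed for SGD in \cite{asi} and used for bilevel problems in \cite{hu}.

\medskip\noindent\textbf{Lower Bounds.} We use the shifted maxima of \cite{ny,gn}, the idea of flattening a function near the queries of a deterministic method \cite{jordan}, and the Bernoulli masking of \cite{arjevani}. The additional work is to realize these functions as outer objectives of well-conditioned data mixing problems whose inner gradients do not reveal them.

\section{Notation and Preliminaries}
We write $\Delta^m$ for the probability simplex in $\R^m$, where $m\ge2$. The $j$th coordinate of $w$ is $w^{(j)}$, and $e_j$ is the $j$th basis vector. An unmarked $\|\cdot\|$ is the Euclidean or operator norm. For a matrix $A$, let $|A|$ be the largest Euclidean norm of a column, so that $\|Ax\|\le|A|\,\|x\|_1$. The relative entropy $\KL(\cdot\|q)$ is $1$-strongly convex on $\Delta^m$ for the $\ell_1$ norm (Pinsker's inequality).

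Constants in $O(\cdot)$ may depend on the parameters $\mu,L,\hat\mu,\hat L,G,\GV,L_{\mathrm V},\sigma$ introduced below, but not on $N$, $m$, $\delta$ or the model dimension $d$. The notation $\tO(\cdot)$ also hides powers of $\log(mN)$.

\section{Problem Formulation}
Given domain losses $\ell_1,\dots,\ell_m$ and a validation loss $\LV$ on $\R^d$, the problem is
\[
F^*=\min_{w\in\Delta^m}F(w),\qquad F(w)=\LV(\theta^*(w)),\qquad
\theta^*(w)=\arg\min_\theta\LT(\theta,w),
\]
where $\LT(\theta,w)=\sum_jw^{(j)}\ell_j(\theta)$. Let $w^*$ be a minimizer of $F$, and put
\[
A(\theta)=[\nabla\ell_1(\theta),\dots,\nabla\ell_m(\theta)]\in\R^{d\times m},\qquad
H^*(w)=\nabla^2_\theta\LT(\theta^*(w),w).
\]
The training gradient is $A(\theta)w$. Implicit differentiation gives, with $\theta^*=\theta^*(w)$,
\begin{equation}\label{eq:hyper}
\nabla F(w)=-A(\theta^*)^\top H^*(w)^{-1}\nabla\LV(\theta^*).
\end{equation}
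As in \cite{das}, we have an approximation $\HH(w)$ of $H^*(w)$. It yields the computable estimate
\[
g(\theta,w)=-A(\theta)^\top\HH(w)^{-1}\nabla\LV(\theta).
\]

\noindent\textbf{The budget.} A \emph{query} at $(\theta,w)$ returns $A(\theta)$, $\nabla\LV(\theta)$ and $\HH(w)$. A run with $N$ parameter updates uses at most $N+1$ queries, both in \cite{das} and in Algorithm~\ref{alg} below. Computation with the answers is not counted, and the constants in the assumptions are known. Table~\ref{tab} summarizes the results.

\begin{table}[htb]
\centering
\caption{Error after $N$ queries, up to constants and logarithms. Lower bounds are for large $m$.}\label{tab}
\smallskip
\begin{tabular}{llccc}
\toprule
Gradients & Method & Das et al.\ \cite{das} & Our upper bound & Our lower bound\\
\midrule
exact & deterministic & $N^{-1/2}+\delta$ & $N^{-1}+\delta$ & $N^{-1}+\delta$\\
exact & randomized & $N^{-1/2}+\delta$ & $N^{-1}+\sqrt{\delta/N}$ & $N^{-1}$\\
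stochastic & randomized & $N^{-1/4}+\delta$ & $N^{-1/2}+\delta$ & $N^{-1/2}+\delta$\\
\bottomrule
\end{tabular}
\end{table}

\section{Motivating Example and Initial Insights}
\textbf{Quadratic example.} Let $\ell_j(\theta)=\frac12\|\theta-a_j\|^2$ with $\|a_j\|\le1$, and let $\LV$ be $1$-Lipschitz. Then $\theta^*(w)=\sum_jw^{(j)}a_j$. The Euclidean Lipschitz constant of $F$ can be $\sqrt m$: take $d=1$, $\LV(\theta)=\theta$, and equally many $a_j$ equal to $1$ and to $-1$. Applied directly to $F$, the results of \cite{bullins,mrg,loginov} therefore guarantee only $\tO(\sqrt m/N)$, which does not improve on mirror descent when $N\le m$.

The remedy here is to measure a change $x$ of weights by $\|\sum_jx^{(j)}a_j\|$. In this seminorm $F$ is $1$-Lipschitz and the simplex has Gaussian width $O(\sqrt{\log m})$, so Steiner points move little.

For general losses the corresponding seminorm is $\|A(\theta)x\|$, and it changes with $\theta$. This creates a feedback loop. Moving the weights moves the model, which changes the seminorm, which moves the Steiner point again. We will add enough entropy to the Steiner point to make the gain of this loop at most $1/2$.

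\section{Main Results: One Step is Enough}
\subsection{Data Mixing with Entropic Steiner Points}
Fix a prior $q\in\Delta^m$ with positive entries and a number $\lambda>0$. For a nonempty closed convex set $C\subseteq\Delta^m$, define
\[
h_C(x)=\max_{w\in C}\{\ip xw-\lambda\KL(w\|q)\}.
\]
The maximizer is unique and equals $\nabla h_C(x)$. For $A\in\R^{d\times m}$ and $z\sim\mathcal N(0,I_d)$, set
\[
\Phi(C,A)=\E\,h_C(A^\top z),\qquad s(C,A)=\E\,\nabla h_C(A^\top z)\in C.
\]
Algorithm~\ref{alg} keeps a set of candidate weights and trains on its center $s(C,A)$. It then cuts the set with the estimated hypergradient, relaxing the cut in proportion to the training gradient that remains. With the constants of the next subsection, we put
\[
\kappa=\frac L\mu,\qquad c_0=\frac{2(L\GV+L_{\mathrm V}G)}{\mu\hat\mu}.
\]

\begin{algorithm}[htb]
\caption{Data Mixing with Entropic Steiner Points}\label{alg}
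\begin{algorithmic}[1]
\STATE \textbf{Input:} model $\theta_{0,0}$, prior $q$, radius $r$, entropy weight $\lambda$, tolerance $\nu\in(0,1]$, cut depth $\eps$, number of rounds $K$, horizon $T$.
\STATE Set $C_0=\{w\in\Delta^m:\KL(w\|q)\le r^2\}$ and $A_0=A(\theta_{0,0})$.
\FOR{$k=0,\dots,K-1$}
\STATE Let $s_k=s(C_k,A_k)$. Choose any $w_k\in\Delta^m$ with $\|w_k-s_k\|_1\le\nu$.
\STATE For $t=0,\dots,T-1$, set $\theta_{k,t+1}=\theta_{k,t}-\frac1LA(\theta_{k,t})w_k$.
\STATE Set $\theta_{k+1,0}=\theta_{k,T}$, $A_{k+1}=A(\theta_{k,T})$, $g_k=g(\theta_{k,T},w_k)$ and $\rho_k=\|A_{k+1}w_k\|$.
\STATE Set $\phi_k(w)=\ip{g_k}{w_k-w}+c_0\rho_k$ and $C_{k+1}=\{w\in C_k:\phi_k(w)\ge\eps\}$.
\IF{$C_{k+1}=\emptyset$}
\STATE Find a probability vector $(\pi_0,\dots,\pi_k)$ with $\bar\phi:=\sum_i\pi_i\phi_i<\eps$ on $C_0$.
\STATE \textbf{Return} $\bar w=\sum_i\pi_iw_i$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

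If $C_{k+1}$ is empty, then $\max_{w\in C_0}\min_{i\le k}\phi_i(w)<\eps$, so $\pi$ exists by the minimax theorem. The choice $w_k=s_k$ makes the algorithm deterministic. The tolerance also allows $s_k$ to be estimated by averaging sampled maximizers, which needs no queries.

\subsection{Convergence Result for Algorithm~\ref{alg}}
Let $\theta_0$ be the initial model, and let $\BB$ be the closed ball around it of radius $|A(\theta_0)|/\mu$. We use the assumptions of \cite{das}, except that gradient bounds are required only on $\BB$. Some such restriction is necessary, since a strongly convex function cannot be Lipschitz on all of $\R^d$.

\begin{assumption}[Domain losses]\label{a1}
Each $\ell_j$ is $C^2$, $L$-smooth and $\mu$-strongly convex, and $\|\nabla\ell_j\|\le G$ on $\BB$.
\end{assumption}
\begin{assumption}[Validation loss]\label{a2}
$\LV$ is $L_{\mathrm V}$-smooth, $\|\nabla\LV\|\le\GV$ on $\BB$, and $F$ is convex on $\Delta^m$.
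\end{assumption}
\begin{assumption}[Hessian approximation]\label{a3}
For all $w\in\Delta^m$, we have $\hat\mu I\preceq\HH(w)\preceq\hat LI$ and $\|\HH(w)-H^*(w)\|\le\delta$. Without loss of generality, $\delta\le\max(L,\hat L)$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $N=KT$ with any integers $K,T\ge1$. With the parameters of Theorem~\ref{thm:detail}, Algorithm~\ref{alg} returns after at most $N$ parameter updates, and
\[
F(\bar w)-F^*\le O\Big(\frac{T\log m\,\log(mN)}{N}\Big)+\frac{2G\GV}{\mu\hat\mu}\,\delta .
\]
\end{theorem}
The detailed version and proof are in Appendix~\ref{app:main}.

\begin{remark}
The bound has no finite-horizon bias term and is smallest at $T=1$. Thus neither the rate $N^{-1/2}$ nor a growing horizon is inherent to data mixing. We make no claim about the best horizon for the particular mirror descent update of \cite{das}.
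\end{remark}

\subsection{Removing the Hessian Approximation Error}
The term proportional to $\delta$ comes from a bias in the hypergradient. We can measure this bias along a random direction by training on slightly perturbed weights. Alternating such measurements with short local runs of Algorithm~\ref{alg} gives the next result, proved in Appendix~\ref{app:rand}.

\begin{theorem}\label{thm:rand}
Under Assumptions \ref{a1}--\ref{a3}, there is a randomized method that makes at most $N$ queries in expectation and returns $\hat w$ with
\[
\E F(\hat w)-F^*\le\tO\Big(\frac1N+\sqrt{\frac\delta N}\Big).
\]
\end{theorem}
Taking $\HH(w)=\mu I$ gives error $\tO(N^{-1/2})$ from gradients alone.

\subsection{Extension to the Stochastic Case}
\begin{assumption}[Stochastic gradients]\label{a4}
A query returns unbiased estimates of each $\nabla\ell_j(\theta)$ and of $\nabla\LV(\theta)$, each with mean squared error at most $\sigma^2$. Different queries use independent randomness.
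\end{assumption}

\begin{theorem}\label{thm:stoc}
Under Assumptions \ref{a1}--\ref{a3} and \ref{a4}, for $N\ge2$ there is a method that makes at most $N$ queries in expectation and returns $\hat w$ with
\[
\E F(\hat w)-F^*\le O\Big(\frac{\sqrt{\log m}\,\log N}{\sqrt N}+\delta\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:stoc}.

\subsection{Tightness}
\begin{theorem}\label{thm:lower}
Let $\mu=\hat\mu=\frac12$, $L=\hat L=2$, $G=10$, $\GV=L_{\mathrm V}=1$, $d=m+1$ and $\delta\in[0,1]$. There is an absolute constant $c>0$ with the following property. In each case below, for every method making at most $N\ge2$ queries, there is an instance satisfying the assumptions on which $F(\hat w)-F^*$ is at least the stated amount with probability at least $1/3$.
\begin{enumerate}
\item[(a)] Exact gradients, any method, $m\ge2000(N+1)^6$: \ $c/(N\log N)$, even if $\HH=H^*$.
\item[(b)] Exact gradients, any deterministic method, $m\ge2N+2$: \ $c\delta$.
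\item[(c)] Stochastic gradients with $\sigma=1$, any method, $m\ge42N$: \ $c(N^{-1/2}+\delta)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. By Markov's inequality, the bounds hold with probability at least $1/6$ for methods that make at most $N/6$ queries in expectation.

\subsection{Proof Sketch: Closing the Feedback Loop}
Let $S$ be the total movement of the centers in Theorem~\ref{thm:main}, where the $k$th move is measured in the seminorm $\|A_{k+1}\cdot\|$. Gradient descent contracts the training gradient, so the total change of the matrices $A_k$ is at most $\kappa(G+S)$, whatever the horizon. Movement caused by a cut is paid for by a decrease of $\Phi$. A change of the matrix affects both the center and $\Phi$ by at most $\tO(G/\lambda)$ times its size. Hence
\[
S\le\tO(\lambda+G)+\tO(\kappa G/\lambda)\,(G+S).
\]
A polylogarithmic $\lambda$ makes the last coefficient $1/2$, so $S=\tO(1)$. Each cut forces a move of order $\eps$, up to residuals whose sum is also $O(G+S)$. The candidate set is therefore empty after $\tO(1/\eps)$ rounds.

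\section{Conclusion}
For deterministic methods and many domains, the optimal error of data mixing is $1/N+\delta$ up to logarithms, and one inner step per round attains it. The floor $\delta$ can be removed by randomization when gradients are exact. With noisy gradients it cannot be removed as long as $m\ge42N$.

These are results about queries. Our weight update is much more expensive than a multiplicative update, it solves a linear system in $\HH(w)$, and we have not tested it empirically. We also keep the convexity assumptions of \cite{das}. For randomized methods with exact gradients and $\delta\gg1/N$, the gap between $1/N$ and $\sqrt{\delta/N}$ remains open.

\newpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Detailed Version and Proof of Theorem~\ref{thm:main}}\label{app:main}
Throughout, $\Lambda=1+2\sqrt{\log(m/\nu)}$ and $\Gamma=G\GV/\mu$.

\begin{theorem}[Detailed version of Theorem~\ref{thm:main}]\label{thm:detail}
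Run Algorithm~\ref{alg} from $\theta_{0,0}=\theta_0$ with the uniform prior and
\[
r^2=\log m,\quad \nu=\frac1K,\quad\lambda=4\kappa G\Lambda,\quad
\eps=\frac{11\kappa G\Lambda^2\log m}{N}\Big(\frac{T\GV}{\hat\mu}+c_0\kappa\Big).
\]
Under Assumptions \ref{a1}--\ref{a3}, it returns within $K$ rounds, and $F(\bar w)-F^*\le\eps+2\Gamma\delta/\hat\mu$.
\end{theorem}

\begin{proof}
We first record some facts used in all the upper bounds. Strong convexity gives
\begin{equation}\label{eq:dist}
\mu\|\theta-\theta^*(w)\|\le\|A(\theta)w\|.
\end{equation}
Taking $\theta=\theta_0$ shows that $\theta^*(w)\in\BB$. Taking $\theta=\theta^*(w')$, where $A(\theta)w'=0$, shows that $\theta^*$ is $(G/\mu)$-Lipschitz for the $\ell_1$ norm. Hence $F$ is $\Gamma$-Lipschitz for that norm.

The gradient step $\theta\mapsto\theta^+=\theta-A(\theta)w/L$ is a $(1-1/\kappa)$-contraction, and it moves $\theta_0$ by at most $1/\kappa$ times the radius of $\BB$. It therefore maps $\BB$ into itself. Moreover, $A(\theta^+)w=(I-\bar H/L)A(\theta)w$ for an averaged Hessian $\mu I\preceq\bar H\preceq LI$, so
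\begin{equation}\label{eq:contract}
\|A(\theta^+)w\|\le(1-1/\kappa)\|A(\theta)w\|.
\end{equation}

Let $\hat g(w)=g(\theta^*(w),w)$, and let $\beta(w)=\nabla F(w)-\hat g(w)$ be the bias. Since $\|\HH^{-1}-(H^*)^{-1}\|\le\delta/(\mu\hat\mu)$, equation \eqref{eq:hyper} gives
\begin{equation}\label{eq:bias}
\beta(w)=A(\theta^*(w))^\top\xi\quad\text{with}\quad\|\xi\|\le\frac{\GV\delta}{\mu\hat\mu},
\qquad\text{so}\qquad\|\beta(w)\|_\infty\le\frac{\Gamma\delta}{\hat\mu}.
\end{equation}
For $\theta\in\BB$, smoothness and \eqref{eq:dist} give
\begin{equation}\label{eq:gerr}
\|g(\theta,w)-\hat g(w)\|_\infty\le\frac{L\GV+L_{\mathrm V}G}{\hat\mu}\|\theta-\theta^*(w)\|\le\frac{c_0}2\|A(\theta)w\|.
\end{equation}
Thus $\ip{\hat g(w_k)}{w_k-w}\le\phi_k(w)$ on $\Delta^m$. By convexity of $F$, any run that starts in $\BB$ and returns satisfies
\begin{equation}\label{eq:cert}
F(\bar w)-F^*\le\sum_k\pi_k\ip{\nabla F(w_k)}{w_k-w^*}\le\bar\phi(w^*)+\sum_k\pi_k\ip{\beta(w_k)}{w_k-w^*}.
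\end{equation}

With the stated parameters $C_0=\Delta^m$, so $\bar\phi(w^*)<\eps$. The error bound follows from \eqref{eq:bias} and \eqref{eq:cert}. It remains to show that the algorithm returns. The quantity $M$ of Proposition~\ref{prop} satisfies
\[
M\le2G+\tfrac12G+8\kappa G\Lambda^2\log m+8G<11\kappa G\Lambda^2\log m,
\]
because $\Lambda^2\log m>4$ for $m\ge2$. The proposition therefore applies.
\end{proof}

\begin{proposition}[Termination]\label{prop}
Let $\theta_{0,0}\in\BB$ and $\lambda\ge4\kappa G\Lambda$, and put
\[
M=2\|A_0w_0\|+2\Lambda\big(G^2/\lambda+\lambda r^2\big)+8GK\nu.
\]
If $\eps>(\GV/\hat\mu+c_0\kappa/T)M/K$, then Algorithm~\ref{alg} returns within $K$ rounds.
\end{proposition}

\begin{proof}
Suppose that $C_K\ne\emptyset$, and set $w_K=s_K=s(C_K,A_K)$. All models lie in $\BB$, so $|A_k|\le G$. Define
\[
b_k=\|A_kw_k\|,\qquad P_k=\sum_{t<T}\|A(\theta_{k,t})w_k\|,\qquad
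d_k=\|A_{k+1}(s_{k+1}-s_k)\|+2G\nu,
\]
and let $S=\sum_{k<K}d_k$. Both $\|A_{k+1}(w_{k+1}-w_k)\|$ and $\|A_{k+1}(s_{k+1}-w_k)\|$ are at most $d_k$.

\emph{Step 1: the model follows the weights.} In round $k$ the model moves by at most $P_k/L$, so $|A_{k+1}-A_k|\le P_k$. By \eqref{eq:contract}, each term of $P_k$ is at least $\rho_k$ and is at most $\kappa$ times the decrease of the gradient norm in that step. Hence $T\rho_k\le P_k\le\kappa(b_k-\rho_k)$. Also $b_{k+1}\le\rho_k+d_k$, so $P_k\le\kappa(b_k-b_{k+1}+d_k)$. Summing gives
\begin{equation}\label{eq:P}
T\sum_{k<K}\rho_k\le\sum_{k<K}P_k\le\kappa(b_0+S).
\end{equation}

\emph{Step 2: the weights move little.} Write $\Phi_k=\Phi(C_k,A_k)$. We pass from $s_k$ to $s_{k+1}$ through $s(C_k,A_{k+1})$. Parts (a) and (c) of Lemma~\ref{lem:sel}, followed by part (b), give
\begin{align*}
d_k&\le\frac{G\Lambda}\lambda P_k+\Lambda\big(\Phi(C_k,A_{k+1})-\Phi_{k+1}\big)+4G\nu\\
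&\le\frac{2G\Lambda}\lambda P_k+\Lambda(\Phi_k-\Phi_{k+1})+4G\nu.
\end{align*}
Since $q\in C_0$, we have $\Phi(C_0,0)=0$, and part (b) gives $\Phi_0\le G^2/\lambda$. Using one fixed $w\in C_K$ in the definition of $h_{C_K}$ gives $\Phi_K\ge-\lambda r^2$. Now sum over $k$, and use \eqref{eq:P} and $2G\Lambda/\lambda\le1/(2\kappa)$:
\[
S\le\tfrac12(b_0+S)+\Lambda\big(G^2/\lambda+\lambda r^2\big)+4GK\nu.
\]
Rearranging gives $b_0+S\le M$.

\emph{Step 3: the cuts force movement.} We have $g_k=-A_{k+1}^\top v_k$ with $\|v_k\|\le\GV/\hat\mu$. Since $s_{k+1}\in C_{k+1}$,
\[
\eps\le\phi_k(s_{k+1})=\ip{v_k}{A_{k+1}(s_{k+1}-w_k)}+c_0\rho_k\le\frac{\GV}{\hat\mu}d_k+c_0\rho_k.
\]
Summing and using \eqref{eq:P} gives $K\eps\le(\GV/\hat\mu+c_0\kappa/T)M$, a contradiction.
\end{proof}

\begin{lemma}[Stability of the center]\label{lem:sel}
Let $C'\subseteq C\subseteq\Delta^m$ be nonempty, closed and convex, and let $|A|,|B|\le G$. Then
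\begin{enumerate}
\item[(a)] $\|s(C,A)-s(C,B)\|_1\le\Lambda|A-B|/\lambda$;
\item[(b)] $|\Phi(C,A)-\Phi(C,B)|\le G|A-B|/\lambda$;
\item[(c)] $\|A(s(C,A)-s(C',A))\|\le\Lambda\big(\Phi(C,A)-\Phi(C',A)\big)+2G\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Strong convexity of the entropy gives $\|\nabla h_C(x)-\nabla h_C(y)\|_1\le\|x-y\|_\infty/\lambda$. Moreover, $\E\|(A-B)^\top z\|_\infty\le\sqrt{2\log(2m)}\,|A-B|\le\Lambda|A-B|$.

(b) We use Gaussian interpolation, as in \cite{chatterjee}. The point $w_x=\nabla h_C(x)$ minimizes $\KL(\cdot\|q_x)$ over $C$, where $q_x^{(j)}\propto q^{(j)}\exp(x^{(j)}/\lambda)$. The Pythagorean inequality \cite{csiszar} states that $\KL(w\|q_x)\ge\KL(w\|w_x)+\KL(w_x\|q_x)$ for all $w\in C$. Equivalently,
\[
\ip xw-\lambda\KL(w\|q)\le h_C(x)-\lambda\KL(w\|w_x).
\]
Add $\ip yw$, and maximize the left side over $C$ and the right side over $\Delta^m$:
\begin{align*}
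h_C(x+y)&\le h_C(x)+\lambda\log\sum_jw_x^{(j)}e^{y^{(j)}/\lambda}\\
&\le h_C(x)+\ip{w_x}y+\frac1{2\lambda}\sum_jw_x^{(j)}(y^{(j)})^2+O(\|y\|_\infty^3/\lambda^2),
\end{align*}
uniformly in $x$. Let $\tilde h$ be the convolution of $h_C$ with a smooth, compactly supported probability density. Then $\tilde h$ is convex and $\nabla\tilde h\in\Delta^m$. Averaging the last inequality shows that $0\preceq\nabla^2\tilde h\preceq\operatorname{diag}(\nabla\tilde h)/\lambda$. Consequently, $\operatorname{tr}(X\nabla^2\tilde h\,X^\top)\le|X|^2/\lambda$ for every $X\in\R^{d\times m}$.

Put $D=A-B$ and $B_t=B+tD$ for $t\in[0,1]$. Gaussian integration by parts and the Cauchy--Schwarz inequality give
\[
\Big|\frac{d}{dt}\E\,\tilde h(B_t^\top z)\Big|
=\big|\E\ip z{D\nabla\tilde h(B_t^\top z)}\big|
=\big|\E\operatorname{tr}\big(D\,\nabla^2\tilde h(B_t^\top z)B_t^\top\big)\big|\le\frac{G|D|}\lambda.
\]
Integrate over $t$ and shrink the support of the density. Since $h_C$ is Lipschitz, $\tilde h\to h_C$ uniformly.

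(c) This part adapts the argument of \cite{bkl}. The function $Y(z)=h_C(A^\top z)-h_{C'}(A^\top z)$ is nonnegative and $2G$-Lipschitz. The Gaussian Poincar\'e inequality gives $(\E Y^2)^{1/2}\le\E Y+2G$. Integration by parts gives $A(s(C,A)-s(C',A))=\E\nabla Y=\E[zY]$. Let $v$ be a unit vector and $a=2\sqrt{\log(1/\nu)}$. Then $\E(\ip vz-a)_+^2\le e^{-a^2/2}=\nu^2$, so
\[
\E[\ip vzY]\le a\,\E Y+\E[(\ip vz-a)_+Y]\le(a+\nu)\E Y+2G\nu\le\Lambda\,\E Y+2G\nu.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:rand}}\label{app:rand}
\begin{proof}
Fix an integer $n\ge2$. We construct a method with expected error $\tO(1/n+\sqrt{\delta/n})$ and $\tO(n)$ expected queries, where $\tO$ hides powers of $\log(mn)$. The theorem follows by taking $n$ to be $N$ divided by a polylogarithmic factor. If this quotient is below $2$, any output suffices, since the error is at most $2\Gamma$. Set
\[
\bar\delta=\delta+\frac1n,\qquad r=(\bar\delta n)^{-1/2}\le1,\qquad K=\lceil1/\bar\delta\rceil,\qquad
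\nu=\frac rK,\qquad\lambda=\frac{4\kappa G\Lambda}r.
\]
Then $K\le n$ and $1/\nu=O(n^{3/2})$. Take $T=O(\log(mn))$ and $\varsigma=O(\bar\delta\sqrt{\log m})$ as in Lemma~\ref{lem:probe}, large enough that $e^{-T/\kappa}\le r/2$ and $\varsigma\ge\bar\delta$. Put $\alpha=r/\varsigma$.

\emph{The method.} Let $q_0$ be uniform. Phase $i=0,1,\dots$ has three steps.
\begin{enumerate}
\item Take $T$ gradient steps from $\theta_0$ with weights $q_i$. From there, run Algorithm~\ref{alg} with prior $q_i$, choosing the $w_k$ as in Lemma~\ref{lem:probe}. This yields $\pi$, $\bar\phi$ and an output $\bar w_i$.
\item For $a\ge0$, define $q(a)\in\Delta^m$ by $q(a)^{(j)}\propto q_i^{(j)}\exp(a\bar\phi(e_j))$. Let $\alpha_i$ be the largest $a\in[0,\alpha]$ with $\KL(q(a)\|q_i)\le r^2$, and put $q^+=q(\alpha_i)$.
\item Draw $k\sim\pi$, compute the estimate $\tilde\beta$ of $\beta(w_k)$ from Lemma~\ref{lem:probe}, and set $q_{i+1}^{(j)}\propto(q^+)^{(j)}\exp(-\alpha_i\tilde\beta^{(j)})$.
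\end{enumerate}
By Pinsker's inequality, $\|w_k-q_i\|_1\le\sqrt2r+\nu\le\frac52r$ and $\|w_k-q^+\|_1\le4r$. Together with \eqref{eq:contract}, the first bound gives $\|A_0w_0\|\le3Gr$ in step 1. Hence $M=O(\Lambda^2r)$, and Proposition~\ref{prop} guarantees termination for a fixed depth $\eps=O(\Lambda^2r\bar\delta)$. Each phase uses $O(KT)=\tO(1/\bar\delta)$ queries.

Let $\eps'=\eps+6r\varsigma$ and $W=\alpha+(\log m)/\eps'$. Stop at the first $J$ with $\sum_{i<J}\alpha_i\ge W$. Return the average $\hat w$ of the $\bar w_i$, $i<J$, with weights proportional to $\alpha_i$.

\emph{Progress in one phase.} Write $X_i=\KL(w^*\|q_i)$ and $\mathrm{gap}_i=F(\bar w_i)-F^*$. Since $\bar\phi$ is affine and $q^+\in C_0$,
\begin{align*}
\KL(w^*\|q^+)-X_i&=\alpha_i\big(\bar\phi(q^+)-\bar\phi(w^*)\big)-\KL(q^+\|q_i)\\
&\le\alpha_i\big(\eps+r\varsigma-\bar\phi(w^*)\big)-r^2.
\end{align*}
Here we used that either $\KL(q^+\|q_i)=r^2$, or $\alpha_i=\alpha$ and so $\alpha_ir\varsigma=r^2$.

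Let $\beta^\circ$ be as in Lemma~\ref{lem:probe}. Replacing $\tilde\beta$ by $\beta^\circ$ in step 3 changes each $\log q_{i+1}^{(j)}$ by at most $2\alpha\|\tilde\beta-\beta^\circ\|_\infty$. Hoeffding's lemma therefore gives
\[
X_{i+1}-\KL(w^*\|q^+)\le\alpha_i\ip{\beta^\circ}{w^*-q^+}+\tfrac12\alpha_i^2\|\beta^\circ\|_\infty^2+2\alpha\|\tilde\beta-\beta^\circ\|_\infty.
\]
Condition on everything before step 3. By Lemma~\ref{lem:probe} and \eqref{eq:cert}, the inner product has mean
\[
\sum_k\pi_k\ip{\beta(w_k)}{w^*-q^+}\le\bar\phi(w^*)-\mathrm{gap}_i+4r\varsigma,
\]
and the second term has mean at most $\alpha_ir\varsigma/2$. Let $\E_i$ denote expectation given the earlier phases. Since $r\varsigma\ge r\bar\delta\ge1/n$, the third term has $\E_i$-mean at most $\alpha/(2n)\le r^2/2$. Adding the two inequalities yields
\[
\E_i[X_{i+1}-X_i]\le\E_i\big[\alpha_i(\eps'-\mathrm{gap}_i)\big]-r^2/2.
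\]

\emph{Summing over phases.} The event $\{i<J\}$ is determined before phase $i$. Also $X_i\ge0$, $X_0\le\log m$ and $\sum_{i<J}\alpha_i\le W+\alpha$. Summing over $i<\min(J,J')$ and letting $J'\to\infty$ gives
\[
\E\sum_{i<J}\alpha_i\,\mathrm{gap}_i+\frac{r^2}2\,\E J\le\log m+\eps'(W+\alpha)=2\eps'W.
\]
By convexity, $\E F(\hat w)-F^*\le2\eps'=\tO(r\bar\delta)=\tO(1/n+\sqrt{\delta/n})$. Moreover, $\eps'W=\alpha\eps'+\log m=\tO(1)$, so $\E J=\tO(r^{-2})=\tO(\bar\delta n)$. The expected number of queries is thus $\tO(n)$.
\end{proof}

\begin{lemma}[Measuring the bias]\label{lem:probe}
Let $T\ge C\log(mn)$ and $\varsigma\ge C\delta\sqrt{\log m}$ for a sufficiently large constant $C$. The points $w_k$ of a phase can be chosen so that the following holds for any index $k$ selected after the run. With $O(T)$ more queries we can compute a vector $\tilde\beta$, and there is a random vector $\beta^\circ$, such that:
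\begin{enumerate}
\item[(i)] given the run and $k$, we have $\E\beta^\circ=\beta(w_k)$ and $\E\|\beta^\circ\|_\infty^2\le\varsigma^2$, and hence $\|\beta(w_k)\|_\infty\le\varsigma$;
\item[(ii)] given the earlier phases, $\E\|\tilde\beta-\beta^\circ\|_\infty\le1/(4n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: $F$ is almost affine near a perturbed point.} Take $w_k=(1-\nu/2)s_k+(\nu/2)U$ with a fresh random $U\in\Delta^m$ whose first $m-1$ coordinates are independent and uniform on $[\frac1{2m},\frac1m]$. Put $a=\nu/(4m)$. All coordinates of $w_k$ are at least $a$. Given $s_k$, the first $m-1$ are independent and uniform on intervals of length $a$. For $0<\tau\le a$ and $v_j=\tau(e_j-e_m)$, let
\[
Q(w)=\sum_{j<m}\big[F(w+v_j)+F(w-v_j)-2F(w)\big].
\]
The remainder $v\mapsto F(w_k+v)-F(w_k)-\ip{\nabla F(w_k)}v$ is convex and nonnegative. Every $v$ with zero sum and $\|v\|_1\le\tau$ lies in the convex hull of the $\pm v_j$. For such $v$, the remainder is therefore at most $Q(w_k)$.

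Now fix all but the $j$th of the first $m-1$ coordinates. The $j$th summand of $Q(w_k)$ has the form $\psi(x)-\psi(x-\tau)$, where $|\psi|\le2\Gamma\tau$ and $x$ is uniform on an interval of length $a$. Its mean is at most $4\Gamma\tau^2/a$. Summing over coordinates and rounds,
\begin{equation}\label{eq:Q}
\E\max_kQ(w_k)\le4Km\Gamma\tau^2/a.
\end{equation}

\emph{Step 2: an ideal estimator.} Write $w=w_k$, $\theta=\theta_{k,T}$ and $A=A(\theta)$. By \eqref{eq:dist} and \eqref{eq:contract}, $\|\theta-\theta^*(w)\|\le\gamma:=(G/\mu)e^{-T/\kappa}$. Let $z$ be uniform on $\{\pm1\}^m$, and set
\[
B=(A^\top A+G^2I)^{1/2},\qquad y=B^{-1}z,\qquad\beta^\circ=\ip{\beta(w)}y\,Bz.
\]
Then $\E\beta^\circ=\beta(w)$. Since $\|B^{-1}A^\top\|\le1$ and $\|B^{-1}\|\le1/G$, equation \eqref{eq:bias} gives
\[
\|B^{-1}\beta(w)\|\le(1+\sqrt mL\gamma/G)\|\xi\|=O(\delta).
\]
The rows of $B$ have norm at most $\sqrt2G$. Rademacher sums are sub-Gaussian, so $\E\ip{\beta(w)}y^4=O(\delta^4)$ and $\E\|Bz\|_\infty^4=O(\log^2m)$. The Cauchy--Schwarz inequality proves (i).

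\emph{Step 3: a finite difference.} Put $\eta=\tau G/(2m)$ and $w'=w+\eta\big(y-(\mathbf 1^\top y)w\big)$. Since $\|y\|_1\le m/G$, we have $\|w'-w\|_1\le\tau$ and $w'\in\Delta^m$. Take $T$ gradient steps from $\theta$ with weights $w'$, ending at $\theta'$, and set
\[
\tilde\beta=\Big(\frac{\ip{\nabla\LV(\theta)}{\theta'-\theta}}\eta-\ip{g_k}y\Big)Bz.
\]
We have $\|\theta'-\theta^*(w')\|\le\gamma$ and $\|\theta'-\theta\|=O(\tau+\gamma)$. By smoothness of $\LV$, the numerator is $F(w')-F(w)+O(\tau^2+\gamma)$. Equation \eqref{eq:hyper} gives $\ip{\nabla F(w)}w=0$, so by Step 1 the difference $F(w')-F(w)$ is within $Q(w)$ of $\eta\ip{\nabla F(w)}y$. Finally, $\|g_k-\hat g(w)\|_\infty=O(\gamma)$ by \eqref{eq:gerr}, and $\|Bz\|_\infty\le G\sqrt{2m}$. With \eqref{eq:Q}, these bounds give
\[
\E\|\tilde\beta-\beta^\circ\|_\infty=O(m^{3/2})\Big(\frac{Km\tau}a+\tau+\frac\gamma\tau\Big).
\]
Choose $\tau$ to be a sufficiently small inverse polynomial in $mn$, and then $C$ sufficiently large. This proves (ii).
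\end{proof}

\section{Proof of Theorem~\ref{thm:stoc}}\label{app:stoc}
\begin{proof}
Fix $w$ and a level $l\ge0$. Run $2^l$ steps of SGD on $\LT(\cdot,w)$ from $\theta_0$, with step sizes $1/(\mu t)$ and projection onto $\BB$. The stochastic gradients have second moment at most $G^2+\sigma^2$. By \cite[Lemma 1]{rss}, the $t$th iterate then has mean squared distance at most $4(G^2+\sigma^2)/(\mu^2t)$ from $\theta^*(w)$.

At the last iterate $\theta$, estimate $A(\theta)$ and $\nabla\LV(\theta)$ from two independent batches of $2^l$ queries. Substitute the estimates in $g(\theta,w)$ and call the result $g^{[l]}$. By \eqref{eq:gerr} and the independence of the batches, each coordinate of $g^{[l]}-\hat g(w)$ has second moment $O(2^{-l})$.

Let $K\ge2$ and $J=\lceil\log_2K\rceil$. Draw $l\ge1$ with probability $2^{-l}$, and set
\[
\tilde g=g^{[0]}+\mathbf 1\{l\le J\}\,2^l\big(g^{[l]}-g^{[l-1]}\big).
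\]
The expected number of queries is $O(J)$. The mean of $\tilde g$ is $\E g^{[J]}$. Each coordinate has second moment $O(1+\sum_{l\le J}2^l2^{-l})=O(J)$.

Clip each coordinate to $[-1/\alpha,1/\alpha]$, which changes its mean by $O(\alpha J)$. By \eqref{eq:bias}, the clipped vector $\check g$ satisfies $\|\E\check g-\nabla F(w)\|_\infty=O(\alpha J+K^{-1/2}+\delta)$.

Start from uniform weights and make $K$ updates $w_{k+1}^{(j)}\propto w_k^{(j)}\exp(-\alpha\check g_k^{(j)})$, with a fresh estimate $\check g_k$ at each $w_k$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
\KL(w^*\|w_{k+1})-\KL(w^*\|w_k)\le\alpha\ip{\check g_k}{w^*-w_k}+\alpha^2\sum_jw_k^{(j)}(\check g_k^{(j)})^2.
\]
Sum over $k$, take expectations and use convexity. The average $\hat w$ of $w_0,\dots,w_{K-1}$ satisfies
\[
\E F(\hat w)-F^*\le\frac{\log m}{\alpha K}+O(\alpha J+K^{-1/2}+\delta).
\]
Choose $\alpha=\sqrt{\log m/(KJ)}$ and $K=\Theta(N/\log N)$. For bounded $N$ the claim is trivial.
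\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
In this appendix all $O(\cdot)$ constants are absolute, and $c_1>0$ is a sufficiently small absolute constant. Lemma~\ref{lem:embed} below turns a function $f(x,u)$ on $\R^m\times\R$ into an instance with $F(w)=f(w,0)$. We call the instance with $f=0$ and $\HH=I$ the \emph{null instance}.

Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For $\tau>0$, define
\[
\omega(y,u)=y\,\chi\Big(\frac{y^2+\tau^2}{y^2+\tau^2+u^2}\Big),\qquad
\zeta(x,u)=\chi\Big(2-\frac{\|x\|^2+u^2}2\Big).
\]
Then $\omega(y,0)=y$ and $|\omega(y,u)|\le|y|$, and $\omega(y,u)=0$ when $u^2\ge y^2+\tau^2$. As a function of $(y,u,\tau)$, it is positively homogeneous of degree one and smooth away from the origin. Hence, uniformly in $\tau$,
\begin{equation}\label{eq:omega}
\|\nabla\omega\|=O(1),\qquad\|\nabla^2\omega\|=O\big((u^2+\tau^2)^{-1/2}\big).
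\end{equation}
The cutoff $\zeta$ has bounded first and second derivatives. It equals $1$ on $\Delta^m\times\{0\}$ and vanishes when $\|x\|^2+u^2\ge3$.

\begin{proof}[Proof of (a)]
Let $n=N+1$, $p=\max(3,\log n)$ and $\tau=1/(14n^2)$.

\emph{A local smooth maximum.} For $v=(v_1,\dots,v_n)$ and $\varrho>0$, let $\Psi=\Psi(v,\varrho)$ be the unique solution of
\[
\sum_i(v_i-\Psi)_+^p=\varrho^p.
\]
Then $\max_iv_i-\varrho\le\Psi\le\max_iv_i$, and $\Psi$ is $C^2$ by the implicit function theorem. It is convex in $v$, since its epigraph is $\{(v,b):\|(v-b\mathbf 1)_+\|_p\le\varrho\}$.

Put $z_i=(v_i-\Psi)_+/\varrho$. Then $\sum_iz_i^p=1$, so $\sum_iz_i^{p-1}\ge1$ and $\sum_iz_i^{p-2}\le n^{2/p}\le e^2$. Differentiate the defining equation along a line with $\|\dot v\|_\infty,|\dot\varrho|\le1$:
\[
\sum_iz_i^{p-1}(\dot v_i-\dot\Psi)=\dot\varrho,\qquad
\varrho\,\ddot\Psi\sum_iz_i^{p-1}=(p-1)\Big(\sum_iz_i^{p-2}(\dot v_i-\dot\Psi)^2-\dot\varrho^2\Big).
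\]
Thus $|\dot\Psi|\le2$ and $|\ddot\Psi|=O(p/\varrho)$.

\emph{The instance.} Draw distinct indices $j_1,\dots,j_n$ uniformly from $\{1,\dots,m\}$, and let
\[
f(x,u)=\frac{c_1}p\,\zeta(x,u)\,\Psi\big(v,\sqrt{u^2+\tau^2}\big),\qquad v_i=\omega(-x^{(j_i)},u)-5i\tau.
\]
Along a unit direction in $(x,u)$, each $v_i$ and $\varrho=\sqrt{u^2+\tau^2}$ have first derivative $O(1)$ and second derivative $O(1/\varrho)$, by \eqref{eq:omega}. Also $\Psi=O(1)$ on the support of $\zeta$. By the chain rule, $|f|$, $\|\nabla f\|$ and $|u|\,\|\nabla^2f\|$ are all $O(c_1)$, so Lemma~\ref{lem:embed} applies. Take $\HH=H^*$.

The objective $F(w)=\frac{c_1}p\Psi\big((-w^{(j_i)}-5i\tau)_i,\tau\big)$ is convex. Uniform weights on the $j_i$ show that $F^*\le-c_1/(pn)$. If $w^{(j_n)}<\tau$, then
\begin{equation}\label{eq:bad}
F(w)\ge-\frac{c_1}p(5n+2)\tau\ge-\frac{c_1}{2pn}\ge F^*+\frac{c_1}{2pn}.
\end{equation}

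\emph{Each query reveals at most one index.} Define $f_k$ like $f$, but with $v_i=-5i\tau$ for $i>k$. It obeys the same bounds and depends only on $j_1,\dots,j_k$. We claim that $f(x,u)=f_k(x,u)$ for all $u$ whenever $|x^{(j_i)}|<\tau$ for all $i\ge k$. If $|u|\ge2\tau$, then $\omega(-x^{(j_i)},u)=0$ for these $i$, and the claim follows. If $|u|<2\tau$, then $\varrho<3\tau$. In both definitions we then have $v_i\le v_k-3\tau\le\Psi$ for $i>k$, so these entries do not contribute to the equation for $\Psi$. This proves the claim.

Call an index $j$ \emph{large} for a query $((x,t),w)$ if $w^{(j)}\ge\tau$, or if $\|x\|\le2$ and $|x^{(j)}|\ge\tau$. A query has at most $5/\tau^2$ large indices. If no $j_i$ with $i\ge k$ is large, then $f$ and $f_k$ agree near $\{x\}\times\R$ and near $\{w\}\times\R$, so they give the same answer.

Simulate the method by answering its $k$th query with $f_k$, and regard its output as an $n$th query $(0,\hat w)$. The $k$th simulated query depends only on the method's randomness and on $j_1,\dots,j_{k-1}$. The probability that some $j_i$ is large for some query $k\le i$ is therefore at most
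\[
\frac{5n^2}{\tau^2(m-n)}=\frac{980n^6}{m-n}\le\frac12.
\]
Outside this event, the simulation coincides with the true run, and $\hat w$ satisfies \eqref{eq:bad}. By averaging, \eqref{eq:bad} holds with probability at least $1/2$ for some fixed choice of indices.
\end{proof}

\begin{proof}[Proof of (b)]
Run the method on the null instance. Let $(x_i,t_i)$ be the queried models and $\hat w$ the output. The orthogonal complement of $x_1,\dots,x_N,\hat w$ has dimension at least $m/2$. Its projector $\Pi$ therefore has a diagonal entry $\Pi_{jj}\ge1/2$. Put $a=-\Pi e_j/\|\Pi e_j\|$, so that $a^{(j)}\le-1/\sqrt2$. Choose $\tau>0$ smaller than every nonzero $|t_i|$, and let
\[
f(x,u)=c_1\delta\,\omega(\ip ax,u).
\]
By \eqref{eq:omega} and Lemma~\ref{lem:embed}, this is a valid instance with $\HH=I$ and $F(w)=c_1\delta\ip aw$.

At each query $f(x_i,\cdot)=0$, so $u(x_i,t_i)=t_i$. If $t_i\ne0$, then $f$ vanishes near $(x_i,t_i)$. If $t_i=0$, then $u\nabla u=0$ there. In both cases the answer is that of the null instance. The method thus returns $\hat w$ again, and $F(\hat w)-F^*\ge F(\hat w)-F(e_j)\ge c_1\delta/\sqrt2$.
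\end{proof}

\begin{proof}[Proof of (c)]
It suffices to prove the two terms separately.

For the term $\delta$, draw $j$ uniformly, and take $\tau=m^{-1/2}$, $\HH=I$ and $f=c_1\delta\,\zeta\,\omega(-x^{(j)},u)$. By \eqref{eq:omega} and Lemma~\ref{lem:embed}, this is a valid instance with $F(w)=-c_1\delta w^{(j)}$. Every domain gradient differs from its null counterpart by
\[
D_j=(u-t)e_{m+1}+u(\nabla u-e_{m+1}).
\]
Here $|u-t|=|f|\le|x^{(j)}|$. The second term has norm at most $|u|$ and vanishes unless $u^2\le(x^{(j)})^2+\tau^2$. Thus $\|D_j\|^2\le4((x^{(j)})^2+\tau^2)$. Since $D_j=0$ for $\|x\|>2$, we have $\sum_j\|D_j\|^2\le20$ at every point.

With probability $p_j=\min(1,\|D_j\|^2)$, let the oracle add $D_j/p_j$ to all the null domain gradients. Otherwise it returns them unchanged. This oracle is unbiased and has variance at most $1$. Couple the run with the null run, which is independent of $j$. The runs differ with probability at most $20N/m$, and the null output has $\hat w^{(j)}>1/2$ with probability at most $1/m$. So the error is at least $c_1\delta/2$ with probability at least $1/2$, and this remains true for some fixed $j$.

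For the term $N^{-1/2}$, take the null domain losses and $\LV(x,t)=\pm\epsilon x^{(1)}$ with $\epsilon=1/(4\sqrt N)$. Add standard Gaussian noise to the first coordinate of the validation gradient. The two transcripts have relative entropy at most $2N\epsilon^2=1/8$, so their total variation distance is at most $1/4$. Since $F(w)=\pm\epsilon w^{(1)}$, for one of the signs the error is at least $\epsilon/2$ with probability at least $3/8$.
\end{proof}

\begin{lemma}[Embedding]\label{lem:embed}
Let $f\in C^2(\R^m\times\R)$ satisfy $|f(0,0)|\le\frac12$, $\|\nabla f\|\le\gamma$ and $|u|\,\|\nabla^2f(x,u)\|\le\gamma$, where $\gamma\le\frac1{20}$. Define $u(x,t)$ by $t=u+f(x,u)$. For $\theta=(x,t)$, let
\[
\ell_j(\theta)=\tfrac12\|x-e_j\|^2+\tfrac12u(x,t)^2,\qquad\LV(\theta)=t,\qquad\theta_0=0.
\]
Then $\|\nabla^2\ell_j-I\|\le4\gamma$ everywhere, $\|\nabla\ell_j\|\le10$ on $\BB$ (defined with $\mu=\frac12$), and $F(w)=f(w,0)$.
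\end{lemma}

\begin{proof}
Since $|\partial_uf|\le\gamma<1$, the function $u$ is well defined and $C^2$. Let $J$ be the Jacobian of $(x,t)\mapsto(x,u(x,t))$. Implicit differentiation gives
\[
\nabla u=e_{m+1}-\frac{\nabla f}{1+\partial_uf},\qquad
\nabla^2u=-\frac{J^\top\nabla^2f\,J}{1+\partial_uf}.
\]
Hence $\|\nabla u-e_{m+1}\|\le1.06\gamma$, $\|J\|\le1.06$ and $|u|\,\|\nabla^2u\|\le1.2\gamma$. Therefore
\[
\|\nabla^2\ell_j-I\|=\big\|\nabla u\nabla u^\top-e_{m+1}e_{m+1}^\top+u\nabla^2u\big\|\le2.2\gamma+1.2\gamma\le4\gamma.
\]
Next, $|u(0,0)|\le\frac1{2(1-\gamma)}$, so $\|\nabla\ell_j(0)\|\le2$. The ball $\BB$ thus has radius at most $4$, and $\|\nabla\ell_j\|\le2+2\cdot4=10$ on it. Finally, $\LT(\theta,w)$ equals $\frac12\|x-w\|^2+\frac12u^2$ plus a term independent of $\theta$. Its minimizer is $(w,f(w,0))$.
\end{proof}

\end{document}
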